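\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hel}{\mathsf{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\gs}{\mathrm{Gauss}}
\newcommand{\rc}{\mathrm{cos}}
\newcommand{\add}{\mathrm{add}}
\newcommand{\seq}{\mathrm{seq}}
\allowdisplaybreaks

\begin{document}

\title{The Worst-Case Multiplicative Rate Loss\\ of Additive Test Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An additive test channel followed by estimation comes within 1/2 bit of
the quadratic rate-distortion function (RDF), but this guarantee says
little at low rates. {\O}stergaard and Zamir observed that, for Gaussian
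noise, the ratio of the resulting rate to the RDF has no uniform bound.

We determine how large this ratio can be, and how much another noise can
help. Consider real sources of finite variance, under squared error, at a
distortion where the RDF is at most $R$ nats, and let $R\to0$. With
Gaussian noise, the worst-case rate is $(1+o(1))\sqrt{R/2}$. With the best
noise for each source, and time sharing, it lies between $1.11$ and $1.21$
times $\sqrt{R/\ln(1/R)}$, and raised-cosine noise suffices for the upper
bound. This order cannot be improved by any finite number of additive
refinements, even if each noise is chosen on the basis of the earlier
outputs. Finally, for a fixed source with a finite fourth moment and a
density bounded away from zero on some interval, such refinements have a
bounded multiplicative loss near zero rate if and only if the source is
sub-Gaussian.
\end{abstract}

\section{Introduction}

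Let $X$ be a real source of finite variance $\sigma_X^2$, and let
$\var(X|U)$ be the minimum mean squared error (MMSE) in estimating $X$
from $U$. The least rate at which $X$ can be described with distortion
$D>0$ is the rate-distortion function (RDF)
\begin{equation}
R_X(D)=\inf\{I(X;U):\var(X|U)\le D\}.
\end{equation}
Since the minimizing channel is rarely known, it is often replaced by an
additive one, $U=X+N$. This leads to the additive RDF (ARDF) of
Zamir~\cite{zamir}, which exceeds $R_X(D)$ by at most 1/2 bit. The same
device bounds the rate loss in Wyner-Ziv coding~\cite{zamir} and in
successive refinement~\cite{lastras}, where Feng and Effros~\cite{feng}
obtained sharper, distortion-dependent bounds. For colored Gaussian
vectors and white Gaussian noise, Harbuzova et al.~\cite{hop} recently
bounded the loss by 0.11 bit per dimension.

At low resolution, the ratio of the rates is more informative than their
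difference. {\O}stergaard and Zamir~\cite{oz} studied this regime for
Gaussian noise. They showed that independent low-rate refinements
asymptotically attain the ARDF, an idea developed further in~\cite{oez}.
They also argued, with one convergence step left unproved, that the ratio
of the ARDF to the RDF is unbounded over a family of Gaussian mixtures.
Their example does not tell how large the ratio can be at a given rate.
Nor does it tell whether the loss comes from the Gaussian law of the
noise, from the lack of time sharing and of conditioning between
refinements, or from additivity itself.

In this paper, we show that it comes almost entirely from additivity.
Suppose that $R_X(D)\le R$, where $R$ is small. We first show that the
worst-case rate of the Gaussian test channel is asymptotic to
$\sqrt{R/2}$. We then optimize over all noise distributions, and find that
this gains a factor of order $\sqrt{\ln(1/R)}$ and no more. The leading
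constant is determined to within 9\%. Finally, we allow any finite number
of refinements, each through an additive channel chosen after the earlier
outputs have been seen. Under a moment condition and a density condition,
we bound the zero-rate slope of all such schemes away from zero. It
follows that they have the same worst-case order as a single channel, and
that their multiplicative loss is unbounded already for the Laplacian
source.

\section{Background}

This section fixes the classes of test channels and collects the known
facts that the proofs rely on. Throughout, sources are real and of finite
variance, the distortion is the MSE, and rates are mutual informations in
nats.

\subsection{Additive Rate-Distortion Functions}

We minimize $I(X;Y)$ subject to $\var(X|Y)\le D$ over four classes of
channels.
\begin{itemize}
\item $R_X^{\gs}(D)$: $Y=X+N$, with $N$ Gaussian and independent of $X$.
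This is the function studied in~\cite{oz}.
\item $R_X^{\rc}(D)$: the same, with $N$ a multiple of a variable having
the raised-cosine density $\cos^2(\pi t/2)$, $|t|\le1$.
\item $R_X^{\add}(D)$: $Y=(T,X+N)$, where the pair $(T,N)$ is independent
of $X$ and otherwise arbitrary. This is the full ARDF, and $T$ is the
time-sharing variable.
\item $R_X^{\seq}(D)$: $Y=(Y_0,\dots,Y_k)$ for any finite $k$, where $Y_0$
is independent of $X$. In round $i$, the past
$Y^{i-1}=(Y_0,\dots,Y_{i-1})$ either causes the round to be skipped or
selects a law $\nu_i$. In the latter case $Y_i=X+N_i$, where $N_i$ has law
$\nu_i$ given $(X,Y^{i-1})$.
\end{itemize}
The third class contains all unconditional refinements
$(X+N_1,\dots,X+N_k)$, as is seen by taking $T=(N_i-N_1)_i$. The fourth
also contains conditional refinements, which subtract the current estimate
from $X$ and rescale the error before adding noise. Clearly
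\begin{equation}\label{eq:order}
R_X\le R_X^{\seq}\le R_X^{\add}\le\min\{R_X^{\gs},R_X^{\rc}\}.
\end{equation}
For each class $\bullet$, define the \emph{worst-case rate}
\begin{equation}
W^{\bullet}(R)=\sup\{R_X^{\bullet}(D):R_X(D)\le R\},
\end{equation}
where the supremum is over $X$ and $D>0$. The worst-case multiplicative
loss is measured by $W^\bullet(R)/R$.

\subsection{Information and Estimation Inequalities}

Let $J(f)=\int f'^2/f$ be the Fisher information of a density, or of a
variable with that density. If $G\sim\mathcal N(0,1)$ is independent of
$V$, then the score of $V+G$ is $-\E[G|V+G]$, and so
\begin{equation}\label{eq:brown}
J(V+G)=1-\var(G|V+G);
\end{equation}
see, e.g.,~\cite{gsv}. If $V$ has finite variance, Stam's
inequality~\cite{stam} states that
\begin{equation}\label{eq:stam}
h(V+G)\ge\tfrac12\ln\big(2\pi e/J(V+G)\big).
\end{equation}
The function $\mmse(\gamma)=\var(X|\sqrt\gamma X+G)$ is continuous on
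$[0,\infty)$ and decreases from $\sigma_X^2$ to $0$~\cite{gwsv}.

If $|\phi|\le b$, then Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\var\big(\E[\phi(X)|U]\big)\le 2b^2I(X;U).
\end{equation}
For $0<\beta<1/2$ and $0\le t\le1$, the binary divergence is at least
$(t-\beta)^2\ln\frac{1-\beta}{\beta}$ when the reference probability is
$\beta$~\cite{ow}. Hence an event $A$ of probability $\beta$, determined
by $X$, satisfies
\begin{equation}\label{eq:rare}
\var\big(\Pr(A|U)\big)\le I(X;U)\Big/\ln\frac{1-\beta}{\beta}.
\end{equation}

\section{Worst-Case Rates at Low Resolution}

\subsection{A Bursty Source}

All our worst-case lower bounds use the Gaussian mixture
\begin{equation}\label{eq:source}
X=G+aS,
\end{equation}
where $G\sim\mathcal N(0,1)$, and $S$ is independent of $G$ and equals
$-1,0,1$ with probabilities $p/2,1-p,p/2$. Describing $S$ alone leaves
distortion $1$, so $R_X(1)\le H(S)$. Given a small $R$, we take the small
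$p$ for which $H(S)=R$. Then $p\sim\rho$ as $R\to0$, where
\begin{equation}
\rho\triangleq\frac{R}{\ln(1/R)}.
\end{equation}

To reach distortion $1$, an additive channel must remove the energy
$a^2p$. It can take this energy from the background $G$, at a rate of
about $a^2p/2$, or it can detect the bursts. But an additive channel is
equally sensitive at all input levels. If it resolves a step of size $a$,
it also spends a rate of order $1/a^2$ on the background. When $a^4p$ is
of order one, both options cost order $\sqrt p$.

To make this precise, let
\begin{equation*}
B_L(f)=\frac12\sum_{s=\pm1}\int f(t)\,\one\{f(t)\ge Lf(t+s)\}\,dt.
\end{equation*}
This is the probability that a unit burst, observed in noise of density
$f$, produces a likelihood ratio of at least $L$.

\begin{lemma}\label{lem:burst}
Let $X$ be as in~\eqref{eq:source}, and let $L>1$, $pL\le1/2$ and
$a^4p\ge1$. Let $Y=X+N$, where $N$ is arbitrary and independent of
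$(G,S)$. Let $f$ be the density of $(G+N)/a$, and let
$j=J(G+N)=J(f)/a^2$. Then $I(X;Y)\ge j/2$ and
\begin{equation*}
\var(X|Y)\ge1-j+a^2p\Big(1-B_L(f)-2pL-\frac{C}{\sqrt a}\Big),
\end{equation*}
where $C$ is an absolute constant.
\end{lemma}

\subsection{Gaussian Noise}

We begin with the channel of~\cite{oz}. The next bound is always below
$R$ plus 1/2 bit, and it is asymptotically exact at low rates.

\begin{theorem}\label{thm:gauss}
For every $R>0$,
\begin{equation}\label{eq:gaussub}
W^{\gs}(R)\le R+\tfrac12\ln\big(1+\sqrt{1-e^{-2R}}\big).
\end{equation}
Moreover, $W^{\gs}(R)=(1+o(1))\sqrt{R/2}$ as $R\to0$.
\end{theorem}

The lower bound uses the fact that a burst of probability $p$ is hidden by
Gaussian noise unless it exceeds about $\sqrt{2\ln(1/p)}$ standard
deviations. This threshold is familiar from sparse
estimation~\cite{djhs}.

\subsection{Arbitrary Noise and Time Sharing}

With a bounded noise, bursts can be detected without false alarms, and the
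logarithmic threshold disappears. Our main result shows that this is, in
order of magnitude, all that can be gained.

\begin{theorem}\label{thm:main}
Let $\kappa=287/486$. As $R\to0$,
\begin{equation*}
\frac{\pi}{\sqrt8}-o(1)\le\frac{W^{\add}(R)}{\sqrt\rho}
\le\frac{W^{\rc}(R)}{\sqrt\rho}\le\frac{\pi\sqrt\kappa}{2}+o(1).
\end{equation*}
In particular, both ratios lie between $1.11$ and $1.21$ for all
sufficiently small $R$.
\end{theorem}

The lower bound combines Lemma~\ref{lem:burst} with a bound on the
detection probability that a given Fisher information can buy.

\begin{lemma}\label{lem:detect}
For every positive $C^1$ density $f$ with $J(f)<\infty$ and every $L>1$,
\begin{equation*}
B_L(f)\le\Big(1+\frac{4\pi^2}{\ln^2L}\Big)\frac{J(f)}{2\pi^2}.
\end{equation*}
\end{lemma}

The raised cosine has $J=\pi^2$, and a unit shift moves half of its mass
off its support. This matches the constant $1/(2\pi^2)$ and suggests the
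noise to use for the upper bound. The same density is known to minimize
the Fisher information on an interval~\cite{bickel}. To handle all
sources, we need an estimator that has a small error on every burst and
that does no harm on small inputs.

\begin{lemma}\label{lem:est}
Let $N$ have the raised-cosine density. There are a constant $c>0$ and a
function $q$ vanishing on $[-1,1]$ such that the risk
$r(x)=\E(q(x+N)-x)^2$ is continuous, $r(x)\le\kappa$ for all $x$, and
$r(x)\le x^2-c|x|^5$ for $|x|\le1$.
\end{lemma}

\begin{remark}
The two constants in Theorem~\ref{thm:main} would coincide if $\kappa$
were $1/2$. Rounding toward zero has maximal risk $1/2$, but it violates
the last condition of Lemma~\ref{lem:est}, and the gap is the cost of
smoothing it. We have not determined the exact leading constant.
\end{remark}

\subsection{Conditional Incremental Refinements}

A sequential scheme can start with a very noisy channel and continue only
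when the output suggests a burst. Its sensitivity then depends on the
input, so the argument for a single channel no longer applies.
Nevertheless, its slope is bounded.

\begin{theorem}\label{thm:seq}
Let $X$ have a finite fourth moment and a density that is at least
$\alpha>0$ on $[-1,1]$. Let $M=\E[(X-\E X)^2(2+|X|)^2]$. Then, for all
$D>0$,
\begin{equation*}
R_X^{\seq}(D)\ge\frac{\alpha^2}{352\,M}\,(\sigma_X^2-D).
\end{equation*}
\end{theorem}

The bound depends neither on the number of rounds nor on the noise laws,
which may be discrete or singular. We have made no attempt to optimize the
constant.

\begin{corollary}\label{cor:order}
As $R\to0$, $W^{\seq}(R)=\Theta\big(\sqrt{R/\ln(1/R)}\big)$.
\end{corollary}

The example in~\cite{oz} needs a family of sources to make the loss
unbounded. In fact one source suffices, for all additive schemes at once.

\begin{corollary}\label{cor:fixed}
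Let $X$ have a finite fourth moment and a density bounded away from zero
on some interval. As $D\uparrow\sigma_X^2$, the ratio
$R_X^{\seq}(D)/R_X(D)$ stays bounded if $X$ is sub-Gaussian, and tends to
infinity otherwise. For a Laplacian source, it grows at least in
proportion to $\ln(1/(\sigma_X^2-D))$.
\end{corollary}

\begin{remark}
The behavior of the denominator is known. The zero-rate slope of the RDF
was characterized by Verd\'u~\cite{verdu}; see~\cite{zou} for its
expression through the sub-Gaussian variance proxy. The new part of
Corollary~\ref{cor:fixed} is the lower bound on the numerator.
\end{remark}

\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:burst}]
By~\eqref{eq:brown}, $\var(G|G+N)=1-j$. The Gaussian RDF therefore gives
\begin{align*}
I(X;Y)&\ge I(X;Y|S)=I(G;G+N)\\
&\ge-\tfrac12\ln(1-j)\ge j/2.
\end{align*}

Let $e(t)=\E[G|G+N=at]$ and $\hat x(y)=\E[X|Y=ay]$. Since
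$\E[X|Y=ay,S=s]=as+e(y-s)$, orthogonality gives
\begin{align*}
\var(X|Y)=1-j+\sum_{s=\pm1}\int\Big[&w_0\big(\hat x(y)-e(y)\big)^2\\
+\,w_s\big(\hat x(y)&-as-e(y-s)\big)^2\Big]dy,
\end{align*}
where $w_0=(1-p)f(y)/2$ and $w_s=pf(y-s)/2$. The bracket is at least
\begin{equation*}
\frac{w_0w_s}{w_0+w_s}\big(as+e(y-s)-e(y)\big)^2.
\end{equation*}
On $A_s=\{y:f(y-s)<Lf(y)\}$ we have $w_s/w_0\le2pL$. There the bracket is
thus at least
\begin{equation}\label{eq:bracket}
(1-2pL)\,w_s\big(a^2-2a|e(y-s)|-2a|e(y)|\big).
\end{equation}
By Jensen's inequality, $\int f|e|^n\le\E|G|^n$ for $n\ge1$. Hence
$\int f(y-s)|e(y-s)|\,dy\le1$. Splitting according to whether
$|e(y)|\le\sqrt a$, and using $L\le1/p\le a^4$, we also get
\begin{align*}
\int_{A_s}f(y-s)|e(y)|\,dy&\le\sqrt a+\frac{L}{a^4}\int f|e|^9\\
&\le\sqrt a+\E|G|^9.
\end{align*}
Finally, $\sum_s\int_{A_s}w_s=p(1-B_L(f))$.
Integrating~\eqref{eq:bracket} over $A_s$ and summing over $s$ gives at
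least $(1-2pL)a^2p(1-B_L(f)-C/\sqrt a)$, which implies the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gauss}]
Let $R_X(D)\le R$. We may assume $D<\sigma_X^2$, since otherwise
$R_X^{\gs}(D)=0$. Choose $\gamma$ with $\mmse(\gamma)=D$, and let
$Y=\sqrt\gamma X+G$ and $I=I(X;Y)$. Take any $U$ with $\var(X|U)\le D$,
where $(X,U)$ is independent of $G$. As in~\cite{zamir},
\begin{equation*}
I\le I(X;U)+I(X;Y|U)\le I(X;U)+\tfrac12\ln(1+\gamma D).
\end{equation*}
By~\eqref{eq:brown}, $J(Y)=1-\gamma D$, so~\eqref{eq:stam} gives
$\gamma D\le u\triangleq1-e^{-2I}$. Consequently
$I\le R+\frac12\ln(1+u)$. This can be rewritten as $e^{-2R}\le1-u^2$, that
is, $u\le\sqrt{1-e^{-2R}}$. Substituting back proves~\eqref{eq:gaussub},
whose right side is asymptotic to $\sqrt{R/2}$.

For the lower bound, fix $0<\epsilon<1/2$. Apply Lemma~\ref{lem:burst}
with $a^4p=2\ln(1/p)$, $L=p^{\epsilon-1}$ and Gaussian $N$. Suppose that
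$j\le(1-2\epsilon)a^2p$, so that $J(f)\le2(1-2\epsilon)\ln(1/p)$. For
$t\sim f$, the variable $\ln(f(t)/f(t\pm1))$ has mean $J(f)/2$ and
variance $J(f)$. By Chebyshev's inequality,
$B_L(f)\le2/(\epsilon^2\ln(1/p))\to0$. The lemma then gives
\begin{equation*}
\var(X|Y)\ge1+(2\epsilon-o(1))a^2p>1.
\end{equation*}
Thus, for small $R$, distortion $1$ requires $j>(1-2\epsilon)a^2p$, and
$R_X^{\gs}(1)\ge(1-2\epsilon)a^2p/2$. Since
$a^2p=\sqrt{2p\ln(1/p)}\sim\sqrt{2R}$, the theorem follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:detect}]
Let $\omega=\pi/2$. We first show that every compactly supported Lipschitz
function $\phi\ge0$ satisfies
\begin{equation}\label{eq:hard}
\omega^2\sum_{s=\pm1}\int\phi(t)^2\one\{\phi(t+s)=0\}\,dt\le\int\phi'^2.
\end{equation}
It suffices to treat one component of $\{\phi>0\}$, which we translate to
$(0,l)$. There, the sum of the two indicators is at most
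$n(t)=\one\{t\le1\}+\one\{t\ge l-1\}$. As $n$ is symmetric about $l/2$, it
suffices to show that
\begin{equation}\label{eq:half}
\int_0^{l/2}(\phi'^2-\omega^2n\phi^2)\ge0
\quad\text{whenever }\phi(0)=0.
\end{equation}
If $u'+u^2=-K$ on $[t_0,t_1]$, then expanding $\int(\phi'-u\phi)^2\ge0$
gives
\begin{equation}\label{eq:riccati}
\int_{t_0}^{t_1}(\phi'^2-K\phi^2)\ge\big[u\phi^2\big]_{t_0}^{t_1}.
\end{equation}
In each use below, the boundary term at $0$ vanishes because
$\phi(t)=O(t)$.

If $l\ge2$, then $n=\one\{t\le1\}$ a.e.\ on $[0,l/2]$, and we take
$u=\omega\cot\omega t$ on $(0,1]$. If $l\le1$, then $n=2$, and we take
$u=\sqrt2\omega\cot(\sqrt2\omega t)$ on $(0,l/2]$. In both cases $u$ is
nonnegative at the right endpoint, which gives~\eqref{eq:half}.

If $1<l<2$, let $b=l-1$ and $z=\pi(1-l/2)\in(0,\pi/2)$. Then $n=1$ on
$(0,b)$ and $n=2$ on $[b,l/2]$. Take $u=\omega\cot\omega t$ on the first
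interval and $u=\sqrt2\omega\tan(\sqrt2\omega(l/2-t))$ on the second.
By~\eqref{eq:riccati}, the integral in~\eqref{eq:half} is at least
\begin{equation*}
\omega\,\phi(b)^2\big(\tan z-\sqrt2\tan(z/\sqrt2)\big),
\end{equation*}
which is nonnegative by convexity of the tangent. This
proves~\eqref{eq:hard}.

We now cut $\psi=\sqrt f$ into pieces to which~\eqref{eq:hard} applies.
The method is the IMS localization of Schr\"odinger operator
theory~\cite{cfks}, used here in the variable $\ln\psi$. Let
$\ell=\frac12\ln L$, and let $\chi(z)=\sqrt{2/\ell}\,\sin(\pi z/\ell)$ on
$(0,\ell)$ and $\chi=0$ elsewhere. For real $v$, put
$\phi_v=\psi\cdot\chi(\ln\psi-v)$. Since $\psi$ and $\psi'$ are square
integrable, $\psi$ vanishes at infinity. So $\phi_v$ is compactly
supported and Lipschitz. From $\int\chi^2=1$, $\int\chi\chi'=0$ and
$\int\chi'^2=\pi^2/\ell^2$ we get
\begin{equation*}
\int\phi_v^2\,dv=\psi^2,\qquad
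\int\phi_v'^2\,dv=\Big(1+\frac{\pi^2}{\ell^2}\Big)\psi'^2.
\end{equation*}
If $f(t)\ge Lf(t+s)$, then $\ln\psi(t+s)\le\ln\psi(t)-\ell$, so
$\phi_v(t)>0$ implies $\phi_v(t+s)=0$. Integrating~\eqref{eq:hard} for
$\phi_v$ over $v$ therefore yields
\begin{equation*}
2\omega^2B_L(f)\le\Big(1+\frac{\pi^2}{\ell^2}\Big)\int\psi'^2
=\Big(1+\frac{\pi^2}{\ell^2}\Big)\frac{J(f)}4,
\end{equation*}
as claimed.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:est}]
Let $w=2/9$, and let $V$ be uniform on $[0,w]$ and independent of $N$.
Define
\begin{equation*}
\tilde q(y)=\E\lfloor y-V\rfloor,\qquad
q(y)=\mathrm{sign}(y)\max\{\tilde q(|y|),0\}.
\end{equation*}
Then $q$ is continuous and odd, it vanishes on $[-1,1]$, and
$q(1+u)=\min\{u/w,1\}$ for $0\le u\le1$. Hence $r$ is continuous and even,
and we may take $x\ge0$. Since $Y=x+N\ge-1$, we have
$q(Y)=\max\{\tilde q(Y),0\}$, and so $r(x)\le\E(\tilde q(Y)-x)^2$.

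The integer translates of the raised cosine sum to one. Thus, for every
$z$, the fractional part of $z+N$ is uniform, and $z-\lfloor z+N\rfloor$
has mean $1/2$. If $z$ has fractional part $s$, this variable takes the
values $s+1$, $s$ and $s-1$. The first has probability
$\frac{1-s}2-\frac{\sin\pi s}{2\pi}$, and the last has probability
$\frac s2-\frac{\sin\pi s}{2\pi}$. Its second moment is therefore
\begin{equation*}
\frac12+s(1-s)-\frac{\sin\pi s}{\pi}\le\frac12.
\end{equation*}
(For $s\le1/2$ use $\sin t\ge t-t^3/6$, and otherwise use symmetry.)
Taking $z=x-V$, we obtain
\begin{equation*}
\E(x-\lfloor Y-V\rfloor)^2\le\frac12+\E V+\E V^2
=\frac12+\frac w2+\frac{w^2}3.
\end{equation*}
Given $Y$, with fractional part $\{Y\}$, the variable
$\lfloor Y-V\rfloor$ has mean $\tilde q(Y)$ and variance $\xi(1-\xi)$,
where $\xi=\min\{\{Y\}/w,1\}$. This variance averages to $w/6$.
Subtracting it gives $r(x)\le\frac12+\frac{w(1+w)}3=\kappa$.

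Next, $r(0)=0$, and for $0<x\le1$,
\begin{equation*}
x^2-r(x)=\int_0^x q_u(2x-q_u)\sin^2\frac{\pi(x-u)}2\,du,
\end{equation*}
where $q_u=\min\{u/w,1\}$. For $x\in[1/2,1]$ this is positive and
continuous, hence bounded away from zero. For $x\le1/2$, replacing $q_u$
by $u/w$ can only lower the integrand. Substituting $u=xz$, we get
\begin{equation*}
x^2-r(x)\ge\frac{\pi^2x^5}4\int_0^1P(z)\,\frac{\sin^2\zeta}{\zeta^2}\,dz,
\end{equation*}
where $P(z)=\frac zw(2-\frac zw)(1-z)^2$ and $\zeta=\pi x(1-z)/2\le\pi/4$.
The factor $\sin^2\zeta/\zeta^2$ lies in $[4/5,1]$. Moreover,
$\int_0^1P=\frac1{6w}-\frac1{30w^2}=\frac3{40}$, and the positive part of
$P$ has integral at most $\frac{4w}3=\frac8{27}$. The last integral is
thus at least $\frac3{40}-\frac15\cdot\frac8{27}>0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, lower bound]
Use the source~\eqref{eq:source} with $a^4p=2\pi^2$, and let
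$L=p^{-1/2}$. For any noise, the density $f$ of Lemma~\ref{lem:burst} is
smooth and positive, and $J(f)=a^2j\le a^2$. Lemma~\ref{lem:detect} gives
$a^2pB_L(f)\le(1+o(1))j$. By Lemma~\ref{lem:burst},
\begin{equation*}
\var(X|Y)-1+(4+o(1))\,I(X;Y)\ge(1-o(1))\,a^2p,
\end{equation*}
where the $o(1)$ terms depend only on $p$. This inequality is linear in
the rate and the distortion. Applying it for each value of $T$ and
averaging, we see that it also holds for $Y=(T,X+N)$. Hence
\begin{equation*}
R_X^{\add}(1)\ge(1-o(1))\frac{a^2p}4=(1-o(1))\,\pi\sqrt{\frac p8},
\end{equation*}
and it remains to recall that $p\sim\rho$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, upper bound]
Fix $\epsilon>0$. All asymptotic terms refer to $R\to0$ and are uniform in
the source and in $D$. Replacing $R$ by $R+R^2$ does not affect the claim,
so we may assume that some $U$ satisfies $I(X;U)\le R$ and
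$\var(X|U)\le D$. Let $N$ have the raised-cosine density $f$ and be
independent of $(X,U)$. We scale the source instead of the noise.

\emph{Step 1: the scale.} Write $\bar x=x$ for $|x|\le1$, and
$\bar x=\mathrm{sign}(x)(2-1/|x|)$ otherwise. This map is strictly
increasing, 1-Lipschitz and bounded by $2$. By Lemma~\ref{lem:est}, the
function $g(x)=\bar x^2-r(x)$ is bounded and continuous, and for some
$c'>0$,
\begin{equation}\label{eq:g}
g(x)\ge\bar x^2-\kappa,\qquad g(x)\ge c'\min\{|x|^5,1\}.
\end{equation}
For $\theta\ge0$, let $X_\theta=\theta X-m(\theta)$, where $m(\theta)$ is
the unique number with $\E\bar X_\theta=0$. By strict monotonicity and
bounded convergence, $m$ is continuous. So are
$v=\E\bar X_\theta^2$ and $\Gamma=\E g(X_\theta)$, and both vanish at
$\theta=0$. Put $v_0=(1+\epsilon)\sqrt{\kappa\rho}/\pi$, and choose
$\theta>0$ such that
\begin{equation*}
\max\{v/v_0,\ \Gamma/(8R),\ \theta^2D\}=1.
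\end{equation*}
From now on, we write $X$ for $X_\theta$ and $D$ for $\theta^2D$. Thus
\begin{equation}\label{eq:three}
v\le v_0,\qquad\Gamma\le8R,\qquad D\le1,
\end{equation}
with equality in at least one place. Let $Y=X+N$,
$\eta=1/\ln^2(1/R)$ and $A=\{|X|>\eta\}$. By~\eqref{eq:g},
\begin{equation}\label{eq:beta}
\beta\triangleq\Pr(A)\le\frac{8R}{c'\eta^5}
=O\big(R\ln^{10}(1/R)\big).
\end{equation}

\emph{Step 2: lower bounds on $D$.} By the Lipschitz property,
$D\ge\var(\bar X|U)=v-\var(\E[\bar X|U])$. So~\eqref{eq:pinsker} gives
\begin{equation}\label{eq:crude}
D\ge v-8R.
\end{equation}
For a finer bound, let $t=\Pr(A|U)$. By the Cauchy-Schwarz inequality
and~\eqref{eq:g},
\begin{equation*}
\E[\bar X\one_A|U]^2\le t\,\E[\bar X^2\one_A|U]
\le\E[g(X)|U]+\kappa t^2.
\end{equation*}
By~\eqref{eq:rare} and~\eqref{eq:beta}, $\E t^2\le(1+o(1))\rho$.
By~\eqref{eq:pinsker}, $\E[\bar X\one_{A^c}|U]$ has variance at most
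$2\eta^2R$. Adding standard deviations,
\begin{equation*}
\var(\E[\bar X|U])\le
\Big(\sqrt{\Gamma+(\kappa+o(1))\rho}+\eta\sqrt{2R}\Big)^2.
\end{equation*}
Since $\Gamma\le8R$ and $\eta R=o(\rho)$, it follows that
\begin{equation}\label{eq:fine}
D\ge v-\Gamma-(1+o(1))\kappa\rho.
\end{equation}

\emph{Step 3: the distortion.} We show that $\var(X|Y)\le D$. The
estimator $q(Y)$ has MSE $\E r(X)=v-\Gamma\le\kappa$. This is enough if
$D=1$, and by~\eqref{eq:crude} it is enough if $\Gamma=8R$. It remains to
treat $v=v_0$.

The score of the noise is $f'/f=-\pi\tan(\pi t/2)$. For any odd smooth
function $s$ with compact support in $(-1,1)$, integration by parts gives
\begin{equation*}
2\E s'(N)-\E s(N)^2=\pi^2-\E\Big(s(N)-\pi\tan\frac{\pi N}2\Big)^2.
\end{equation*}
Fix such an $s$, depending only on $\epsilon$, for which this is at least
$\pi^2/(1+\epsilon)$. Since $qs=0$, the estimator $q(Y)+vs(Y)$ has MSE
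\begin{equation}\label{eq:mse}
v-\Gamma-2v\,\E[Xs(Y)]+v^2\,\E s(Y)^2.
\end{equation}
The functions $x\mapsto\E s(x+N)$ and $x\mapsto\E s(x+N)^2$ are smooth and
compactly supported, and the first vanishes at $0$. Expand them at $0$ on
$A^c$, and note that $\E[X^2\one_{A^c}]=v-O(\beta)$ and $\beta=o(v)$. This
gives
\begin{align*}
\E[Xs(Y)]&=(\E s'(N)+o(1))\,v,\\
\E s(Y)^2&=\E s(N)^2+o(1).
\end{align*}
So~\eqref{eq:mse} is at most $v-\Gamma-(1+\epsilon-o(1))\kappa\rho$.
By~\eqref{eq:fine}, this is at most $D$ for small $R$.

\emph{Step 4: the rate.} As $A$ is determined by $X$,
\begin{equation*}
I(X;Y)\le H(\one_A)+\beta I(X;Y|A)+(1-\beta)I(X;Y|A^c).
\end{equation*}
If $\beta>0$, then $X-\E[X|U]$ has second moment at most $1/\beta$ given
$A$, by~\eqref{eq:three}. Also $\beta I(X;U|A)\le I(X;U)\le R$. Therefore
\begin{align*}
\beta I(X;Y|A)&\le\beta I(X;U|A)+\beta I(X;Y|U,A)\\
&\le R+\beta\Big[\tfrac12\ln\big(2\pi e(1+1/\beta)\big)-h(N)\Big].
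\end{align*}
By~\eqref{eq:beta}, this term and $H(\one_A)$ are $o(\sqrt\rho)$.

For the last term, let $\phi=-\ln(f+R)$ and $\Phi(x)=\E\phi(x+N)$. On
$A^c$ we have $|Y|\le2$, and $(f+R)/(1+4R)$ is a density on $[-2,2]$.
Hence
\begin{equation*}
h(Y|A^c)\le\E[\Phi(X)|A^c]+4R.
\end{equation*}
The function $\Phi$ is even, and $\Phi(0)\le h(N)$. Since $f'$ is
Lipschitz on the whole line, $\Phi''(x)=\int f''(t)\phi(t+x)\,dt$. In
particular, $\Phi''(0)=\int f'^2/(f+R)\le\pi^2$. Moreover,
$|f''|\le\pi^2/2$, and $\phi$ has total variation $2\ln(1+1/R)$. So, for
$|x|\le\eta$,
\begin{equation*}
\Phi''(x)\le\pi^2\big(1+\eta\ln(1+1/R)\big)=\pi^2+o(1).
\end{equation*}
It follows that $(1-\beta)I(X;Y|A^c)\le(\pi^2/2+o(1))v+4R$. Altogether,
\begin{equation*}
I(X;Y)\le(1+\epsilon+o(1))\,\frac\pi2\sqrt{\kappa\rho}.
\end{equation*}
Since $\epsilon$ was arbitrary, the upper bound follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:seq}]
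Let $\hel(P,Q)^2=1-\int\sqrt{dP\,dQ}$. The Hellinger distance $\hel$ is a
metric, $\hel^2$ is convex, and the divergence is at least $2\hel^2$.

Fix a scheme with $I(X;Y)<\infty$, and let $P_x$ be the law of $Y$ given
$X=x$. Let $\lambda$ be the uniform law on $[-1,1]$. Let $Q$ be the output
law, and $I_0$ the mutual information, when the same scheme is run with
input law $\lambda$. The law of $X$ is a mixture that gives weight
$2\alpha$ to $\lambda$. By concavity of mutual information,
\begin{equation}\label{eq:mix}
I(X;Y)\ge2\alpha I_0,\qquad\mathrm{Law}(Y)\ge2\alpha Q.
\end{equation}
The main task is to show that, for every real $x$,
\begin{equation}\label{eq:speed}
\hel(Q,P_x)^2\le176\,(2+|x|)^2I_0.
\end{equation}

\emph{Step 1: one round.} Let $\nu$ be a noise law, $\nu^t$ its shift by
$t$, and $\delta(t)=\hel(\nu,\nu^t)$. Let the input have a law $\mu$ on
$[-1,1]$ whose total variation distance from $\lambda$ satisfies
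$\TV(\mu,\lambda)\le1/8$. Denote the output law by $\bar\nu$ and the
mutual information by $\iota$. We claim that
\begin{equation}\label{eq:round}
\delta(t)^2\le16(1+|t|)^2\iota.
\end{equation}
We use Steinhaus' difference-set argument. Since
$\int\hel(\nu^u,\bar\nu)^2\mu(du)\le\iota/2$, the set
$K=\{u\in[-1,1]:\hel(\nu^u,\bar\nu)^2\le4\iota\}$ has $\mu(K)\ge7/8$.
Hence $\lambda(K)\ge3/4$, and $K$ has length at least $3/2$. For $|t|<1$,
the sets $K$ and $K+t$ lie in an interval shorter than $3$, so they meet.
Shift invariance and the triangle inequality then give
$\delta(t)\le4\sqrt\iota$. A general $t$ is a sum of
$\lfloor|t|\rfloor+1$ such steps, and $\delta$ is subadditive. This
proves~\eqref{eq:round}.

\emph{Step 2: many rounds.} We need a stopped form of the approximate
chain rule for Hellinger distance (cf.~\cite{jayram}), which we prove
directly. Let $\mu_i$ be the posterior given $Y^i$ under the prior
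$\lambda$. Let $\delta_i$ and $\iota_i$ be the quantities of Step~1 for
the noise $\nu_i$ and the input $\mu_{i-1}$, both being zero in a skipped
round. By the chain rule, $\E_Q\sum_i\iota_i=I_0$. Let
$F=\{\max_i\TV(\mu_i,\lambda)>1/8\}$. Since $\TV(\mu_i,\lambda)$ is a
submartingale under $Q$, the inequalities of Doob and Pinsker give
\begin{equation*}
Q(F)\le64\,\E_Q\TV(\mu_k,\lambda)^2\le32I_0.
\end{equation*}

Fix $u\in[-1,1]$, and let $\E_u$ denote expectation under $P_u$. Let
$Z_i^2$ be the likelihood ratio of $Y^i$ under $P_x$ relative to $P_u$,
ignoring any singular part. Then $Z_0=1$, the sequence $Z_i^2$ is a
supermartingale, $\hel(P_u,P_x)^2=1-\E_uZ_k$, and
\begin{equation*}
\E_u[Z_i|Y^{i-1}]=Z_{i-1}\big(1-\delta_i(x-u)^2\big).
\end{equation*}
Let $\tau$ be the first $i$ at which $Z_i>2$ or $\TV(\mu_i,\lambda)>1/8$,
and let $\tau=k$ if there is none. For $i\le\tau$ we have $Z_{i-1}\le2$,
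and~\eqref{eq:round} applies. Thus
\begin{align*}
\xi\triangleq1-\E_uZ_\tau&=\E_u\sum_{i\le\tau}Z_{i-1}\delta_i(x-u)^2\\
&\le32(2+|x|)^2\,\E_u\sum_i\iota_i.
\end{align*}
Since $\E_uZ_\tau^2\le1$, we have $\E_u(Z_\tau-1)^2\le2\xi$. As
$z\le2(z-1)^2$ for $z\ge2$, this gives
$\E_u[Z_\tau\one\{Z_\tau>2\}]\le4\xi$. Outside $F\cup\{Z_\tau>2\}$ we have
$\tau=k$. Hence $\E_uZ_k\ge\E_uZ_\tau-4\xi-2P_u(F)$, that is,
\begin{equation*}
\hel(P_u,P_x)^2\le5\xi+2P_u(F).
\end{equation*}
Averaging over $u\sim\lambda$ and using convexity, we obtain
$\hel(Q,P_x)^2\le160(2+|x|)^2I_0+64I_0$, which implies~\eqref{eq:speed}.

\emph{Step 3: the distortion.} Let $e(Y)=\E[X|Y]-\E X$ and
$\Delta=\E e(Y)^2=\sigma_X^2-\var(X|Y)$. Put
$b(x)=\int e\,dP_x-\int e\,dQ$, so that $\Delta=\E[(X-\E X)b(X)]$. Writing
a difference of densities as the product of the difference and the sum of
their square roots, we find
\begin{equation*}
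b(x)^2\le4\,\hel(Q,P_x)^2\Big(\int e^2dP_x+\int e^2dQ\Big).
\end{equation*}
By~\eqref{eq:mix}, the last factor averages over $X$ to at most
$\Delta+\Delta/(2\alpha)\le\Delta/\alpha$. The Cauchy-Schwarz inequality
and~\eqref{eq:speed} now give $\Delta^2\le704MI_0\Delta/\alpha$.
By~\eqref{eq:mix} again, $\Delta\le352M\,I(X;Y)/\alpha^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:order}]
The upper bound follows from~\eqref{eq:order} and Theorem~\ref{thm:main}.
For the lower bound, use~\eqref{eq:source} with $a^4p=1$. For small $p$,
its density exceeds $1/5$ on $[-1,1]$. Also $\E X^4\le10$, so $M$ is
bounded by an absolute constant. Since
$\sigma_X^2-1=\sqrt p\sim\sqrt\rho$, Theorem~\ref{thm:seq} at $D=1$ gives
the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:fixed}]
Let $\Delta=\sigma_X^2-D$. After an affine change of the source,
Theorem~\ref{thm:seq} gives $R_X^{\seq}(D)\ge c_X\Delta$ for some
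$c_X>0$. For the remaining estimates, take $\E X=0$.

Suppose that $\E e^{tX}\le e^{s^2t^2/2}$ for all $t$. The variational
formula for divergence gives $\E(\E[X|U])^2\le2s^2I(X;U)$, so
$R_X(D)\ge\Delta/(2s^2)$. Gaussian noise with linear estimation gives
$R_X^{\seq}(D)\le\frac12\ln(\sigma_X^2/D)$. The ratio is therefore bounded
as $\Delta\to0$.

Suppose instead that $X$ is not sub-Gaussian. Possibly after a change of
sign, the tail $p_t=\Pr(X\ge t)$ then satisfies $\ln(1/p_t)/t^2\to0$ along
some sequence $t\to\infty$. The description $U=\one\{X\ge t\}$ shows that
\begin{equation}\label{eq:thr}
R_X(\sigma_X^2-p_tt^2)\le p_t\ln(e/p_t).
\end{equation}
By convexity, $R_X(\sigma_X^2-\Delta)/\Delta$ is nondecreasing in
$\Delta$. By~\eqref{eq:thr}, it thus tends to zero with $\Delta$, and the
ratio tends to infinity. For the density $e^{-|x|}/2$, choose the large
$t$ with $p_tt^2=\Delta$. Then $t\sim\ln(1/\Delta)$, and~\eqref{eq:thr}
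gives $R_X(D)\le\Delta(t+2)/t^2$.
\end{IEEEproof}

\end{document}
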